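# THE OPTIMAL WORD ORDER FOR IMPORTANCE SAMPLING IN LATENT DIRICHLET ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The likelihood of a held-out document under Latent Dirichlet Allocation (LDA) does not depend on the order of its words, but the variance of a sequential importance sampling estimator does. We find the asymptotically best order in long documents. Over all orders fixed in advance, the smallest relative variance grows as a power of the document length, with an exponent given by an explicit convex program. A rule that picks each word after seeing the topics sampled so far beats every fixed order: it has bounded relative error. The estimators are unbiased and need no truncation.

## 1 INTRODUCTION

Topic models such as LDA (Blei et al. 2003) are compared through the likelihood they assign to held-out documents. This likelihood is an integral over topic proportions and is usually estimated by simulation. With $K$ topics and $n$ words, plain Monte Carlo has relative mean squared error (MSE) of order $n^{(K-1)/2}$ when the maximum likelihood proportions $\theta^*$ are positive. Glasserman and Lee (2025) reduce this to $n^{(K-1)/4}$ by adding $t\theta^*$ to the Dirichlet parameter, with $t=\sqrt n$. Lee (2026) obtains $(n/t)^{(K-1)/2}$ when $t$ is any power of $n$ strictly between zero and one, and also treats boundary maximizers. Both estimators are biased, because the simplex is truncated to keep the variance finite.

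Truncation becomes unnecessary if the proportions are integrated out and topics are sampled one word at a time. For $t=0$ this is the sequential imputation method of Kong et al. (1994). Versions of it have been applied to topic models (Eaves and Shafto 2016; Cemgil et al. 2019) and mixtures (Hairault et al. 2022). The left-to-right methods of Wallach et al. (2009) and Buntine (2009) use the same word-by-word factorization. Collapsing creates a choice that the original estimator does not have: *in which order should the words be read?* Kong et al. advise starting with the cases that have the least missing data. We know of no result that identifies the best order or quantifies what it gains.

In this paper, we answer the question in the long-document regime of Glasserman and Lee. The best fixed order has relative second moment of exact order $(n/(1+t))^{\kappa^*}$, where $0<\kappa^*<(K-1)/2$ is the value of a convex design problem. We then show that a greedy adaptive order keeps the relative second moment bounded, even when $t=0$.

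The greedy rule resembles herding (Welling 2009) and gradient balancing (Lu et al. 2022), although here it cancels noise created by the sampler itself. Feedback is also known to help in rare-event simulation (Dupuis and Wang 2004), where it acts on the change of measure. Gaussian proposals offer a different approach to concentrated integrands (Schillings et al. 2020).

## 2 LATENT DIRICHLET ALLOCATION (LDA)

### 2.1 Dirichlet Distributions

Let $K\ge2$ and $d=K-1$. For $\alpha\in(0,\infty)^K$, put $\alpha_0=\sum_k\alpha_k$ and $B(\alpha)=\prod_k\Gamma(\alpha_k)/\Gamma(\alpha_0)$. The distribution $\mathrm{Dir}_\alpha$ has density $\prod_k\theta_k^{\alpha_k-1}/B(\alpha)$ on the probability simplex. Under it, $\prod_k\theta_k^{m_k}$ has mean $B(\alpha+m)/B(\alpha)$.

### 2.2 Evaluation Metric

Topic $k$ gives word $v$ probability $\phi_k(v)>0$, and we write $\phi(v)=(\phi_1(v),\dots,\phi_K(v))$. A document of length $n$ contains $np_v$ copies of word $v$. We discard words that do not occur, so $p_v>0$ for $v=1,\dots,V$. The quantity to be estimated is

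$$Z=\mathbb E_{\theta\sim\mathrm{Dir}_\alpha}[e^{nH(\theta)}],\qquad H(\theta)=\sum_vp_v\log(\theta\cdot\phi(v)).\tag{1}$$

Let $\theta^*$ maximize $H$. Expanding (1) over assignments $z$ of topics to the words $w_1,\dots,w_n$ gives

$$Z=\sum_zp(z,w),\qquad p(z,w)=\frac{B(\alpha+m)}{B(\alpha)}\prod_{i=1}^n\phi_{z_i}(w_i),\tag{2}$$

where $m$ is the vector of topic counts in $z$.

## 3 COLLAPSED IMPORTANCE SAMPLING ESTIMATOR

Fix $t\ge0$ and put $\gamma=\alpha+t\theta^*$. Let $m_i$ be the vector of topic counts after $i$ steps, and set $\tau_i=\alpha_0+t+i$ and $\hat\theta_i=(\gamma+m_i)/\tau_i$. One replication repeats two operations for $i=1,\dots,n$.

1. **Word selection:** Choose an unread word $w_i$ of the document. The choice may depend on $z_1,\dots,z_{i-1}$.
2. **Topic sampling:** Draw $z_i$ from
$$q_i(k)=\frac{\hat\theta_{i-1,k}\,\phi_k(w_i)}{\hat\theta_{i-1}\cdot\phi(w_i)}.\tag{3}$$

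The replication returns

$$W=\frac{B(\gamma)B(\alpha+m_n)}{B(\alpha)B(\gamma+m_n)}\prod_{i=1}^n\hat\theta_{i-1}\cdot\phi(w_i).\tag{4}$$

The first factor is the likelihood ratio $\mathrm{Dir}_\alpha/\mathrm{Dir}_\gamma$ of Glasserman and Lee, averaged over $\mathrm{Dir}_{\gamma+m_n}$.

Under any deterministic selection rule, each assignment of topics to the document arises from exactly one run. The probability of that run, multiplied by $W$, is $p(z,w)$. Hence $\mathbb E[W]=Z$ by (2). An average of $N$ replications has relative MSE $(\mathcal M-1)/N$, where

$$\mathcal M=\mathbb E[W^2]/Z^2.\tag{5}$$

We call an order *fixed* if it does not depend on the sampled topics.

## 4 READING ORDERS

Let $r_k(v)=\theta_k^*\phi_k(v)/(\theta^*\cdot\phi(v))$ be the probability of topic $k$ given word $v$ under $\theta^*$. A *design* is a probability vector $\pi$ on $\{1,\dots,V\}$ such that

$$\sum_v\pi_v\,r(v)=\theta^*.\tag{6}$$

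The designs form a polytope, which contains $p$ by the first-order conditions for $\theta^*$.

To *spread words evenly* with frequencies $f$, place the copies of $v$ at times $1/f_v,2/f_v,\dots$ and read them in order of time. The number of copies of $v$ among the first $i$ words is then within $V$ of $if_v$.

Fix $0<\nu\le\frac12\min_vp_v$ and put $n_1=\lfloor\nu n\rfloor$, so that no word can run out in the first $n_1$ steps. We consider two ways to choose these first $n_1$ words.

- The **$\pi$-order** spreads them evenly according to a design $\pi$.
- The **greedy order** reads the word that is currently most underpredicted:
$$w_i\in\arg\min_v\frac{\hat\theta_{i-1}\cdot\phi(v)}{\theta^*\cdot\phi(v)}.\tag{7}$$

In both cases, the remaining words are then spread evenly according to their own frequencies.

## 5 ASYMPTOTIC MEAN SQUARED ERROR

We hold $\alpha$, $\phi$ and $p$ fixed and let $n\to\infty$ through values for which every $np_v$ is an integer. Proofs are given in the appendix. We impose two conditions, as in Glasserman and Lee (2025).

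(A1) Every component of $\theta^*$ is positive.

(A2) The matrix $[\phi_k(v)]$ has rank $K$.

Throughout, $\nu$ is any sufficiently small positive constant, depending on $\alpha,\phi,p$. All bounds are uniform over $0\le t\le\nu n$.

Choose $u_1,\dots,u_K\in\mathbb R^d$ with $\sum_k\theta_k^*u_k=0$ and $\sum_k\theta_k^*u_ku_k^\top=I$. They are unique up to an orthogonal transformation. Define

$$s_v=\sum_kr_k(v)u_k,\qquad R_v=\sum_kr_k(v)u_ku_k^\top-s_vs_v^\top,\qquad R(\pi)=\sum_v\pi_vR_v.\tag{8}$$

Each $R_v$ is positive definite. Condition (6) is equivalent to $\sum_v\pi_vs_v=0$, and it gives $R(\pi)=I-\sum_v\pi_vs_vs_v^\top$. For a design, the eigenvalues of $R(\pi)$ therefore lie in $(0,1]$. They are the fractions of missing information (Dempster et al. 1977) in a document with frequencies $\pi$. Put

$$\psi(\rho)=\frac{1+2\rho-\sqrt{1+4\rho(1-\rho)}}4,\qquad\kappa(\pi)=\operatorname{tr}\psi(R(\pi)),\qquad\kappa^*=\min_{\text{designs }\pi}\kappa(\pi).\tag{9}$$

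The function $\psi$ is convex and increases strictly from $\psi(0)=0$ to $\psi(1)=1/2$. In particular, the minimization in (9) is a convex program.

We first find the rate achieved by each design.

**Theorem 1** Suppose (A1) and (A2) hold. For every design $\pi$, the $\pi$-order has

$$\mathcal M=\Theta\left(\Big(\frac n{1+t}\Big)^{\kappa(\pi)}\right).$$

A general order may switch between designs or follow none of them. Our main result shows that this freedom cannot improve on the best single design. Write $S_i=s_{w_1}+\dots+s_{w_i}$.

**Theorem 2** Suppose (A1) and (A2) hold. There is a constant $c>0$ such that every fixed order satisfies

$$\mathcal M\ge c\Big(\frac n{1+t}\Big)^{\kappa^*}\exp\left(c\sum_{i<n}\frac{|S_i|^2}{\tau_i^2}\right).\tag{10}$$

**Corollary 1** Under (A1) and (A2), we have $0<\kappa^*\le\kappa(p)<(K-1)/2$ and

$$\min_{\text{fixed orders}}\mathcal M=\Theta\left(\Big(\frac n{1+t}\Big)^{\kappa^*}\right).$$

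This rate is attained by a design that uses at most $K(K+1)/2$ distinct words.

Thus no fixed order has bounded relative error when $t=o(n)$. An adaptive order does.

**Theorem 3** Under (A1) and (A2), the greedy order has $\mathcal M=O(1)$.

**Remark.** The exponential factor in (10) covers two common choices. If all copies of each word are read together, as in a stored table of counts, the sum is of order $n$, and the relative variance is exponentially large. If each replication uses a uniformly random permutation, then $\mathbb E|S_i|^2=\frac{i(n-i)}{n-1}\sum_vp_v|s_v|^2$. Jensen's inequality then gives a lower bound with exponent strictly above $\kappa^*$.

## 6 NUMERICAL ILLUSTRATION

For $K=2$ the $s_v$ are scalars. Averaging $(s_v-s_{\min})(s_{\max}-s_v)\ge0$ over a design gives $\sum_v\pi_vs_v^2\le|s_{\min}s_{\max}|$. The design on the two extreme words attains equality, so

$$\kappa^*=\psi(1-|s_{\min}s_{\max}|).$$

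For example, take $\phi_1=(0.18,0.02,0.8)$, $\phi_2=(0.02,0.18,0.8)$ and $p=(0.1,0.1,0.8)$. Then $\theta^*=(1/2,1/2)$ and $(s_1,s_2,s_3)=(0.8,-0.8,0)$. The design $p$ has $R(p)=0.872$. The optimal design alternates the first two words and has $R(\pi)=0.36$.

Table 1: Exponent of $n$ in the relative second moment, evaluated from the formulas.

| Estimator | $t=0$ | $t=\sqrt n$ |
|---|---|---|
| Dirichlet sampling of $\theta$ | 0.500 | 0.250 |
| Collapsed, $p$-order | 0.385 | 0.193 |
| Collapsed, best fixed order | 0.083 | 0.042 |
| Collapsed, greedy order | 0 | 0 |

## 7 CONCLUSION

We determined the best variance rate that a fixed word order can achieve for collapsed importance sampling in LDA, and showed that an adaptive order removes the growth altogether. These comparisons are per replication. A collapsed replication takes $O(nK)$ operations, or $O(nV)$ with the greedy order, against $O(VK)$ for a Dirichlet draw, so we do not claim a shorter running time. Open questions include boundary maximizers, the dependence of the constants on $K$ and $V$, and the best order when resampling is allowed.

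## A APPENDIX

### A.1 Notation and Beta Function Estimates

Positive constants $c,C$ may depend on $\alpha,\phi,p,\nu$, but not on $n$, $t$ or the order. The symbol $\asymp$ denotes equality up to such constants. Thus $\tau_0\asymp1+t$ and $\tau_{n_1}\asymp\tau_n\asymp n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|x|_R^2=x^\top Rx$.

Put $y(\theta)=\sum_k\theta_ku_k$. The matrix with rows $\sqrt{\theta_k^*}\,(1,u_k^\top)$ is orthogonal, so

$$\frac{\theta_k}{\theta_k^*}=1+u_k\cdot y(\theta),\qquad\frac{\theta\cdot\phi(v)}{\theta^*\cdot\phi(v)}=1+s_v\cdot y(\theta).\tag{11}$$

The second ratio is bounded away from zero. The $s_v$ have mean zero under $p$, and they span $\mathbb R^d$ by (A2). Their convex hull therefore contains a ball of some radius $c_0>0$ about the origin. It also follows that $H(\theta^*)-H(\theta)\asymp|y(\theta)|^2$. Since $\mathbb E_{\mathrm{Dir}_\alpha}e^{-cn|y(\theta)|^2}\asymp n^{-d/2}$ for each $c>0$, we have

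$$Z\asymp e^{nH(\theta^*)}n^{-d/2}.\tag{12}$$

Let $\mathbb P^*$ be the law of a run in which $z_i$ is drawn from $r(w_i)$ instead of $q_i$. Let $\mathcal F_i$ be the history through step $i$. Put

$$\xi_i=u_{z_i}-s_{w_i},\quad M_i=\sum_k\alpha_ku_k+\sum_{l\le i}\xi_l,\quad x_i=\frac{M_i}{\tau_i},\quad y_i=y(\hat\theta_i)=\frac{M_i+S_i}{\tau_i}.$$

Under $\mathbb P^*$, $M_i$ is a martingale with bounded increments. Azuma's inequality gives an $a\in(0,1/2]$, independent of $\nu$ and the selection rule, such that

$$\mathbb E^*\exp(a|M_i|^2/\tau_i)\le C.\tag{13}$$

By (11),

$$q_i(k)=r_k(w_i)\big(1+(u_k-s_{w_i})\cdot\tilde y_{i-1}\big),\qquad\tilde y_{i-1}=\frac{y_{i-1}}{1+s_{w_i}\cdot y_{i-1}}.\tag{14}$$

Define $\Lambda(\zeta)=B(\zeta)\prod_k(\theta_k^*)^{-\zeta_k}$. For probability vectors $\theta$ with $\tau\theta\ge\alpha$, Stirling's formula gives, uniformly,

$$\Lambda(\tau\theta)\asymp\tau^{-d/2}e^{\tau\,\mathrm{KL}(\theta\|\theta^*)}\prod_k\theta_k^{-1/2}\ge\tau^{-d/2}.\tag{15}$$

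The relative entropy satisfies $\mathrm{KL}(\theta\|\theta^*)=\frac12|y(\theta)|^2+O(|y(\theta)|^3)$. Hence

$$\Lambda(\tau\theta)\asymp\tau^{-d/2}e^{\tau|y(\theta)|^2/2}\qquad\text{if }|y(\theta)|\le C\tau^{-0.45}.\tag{16}$$

In particular, $\Lambda(\gamma)\asymp\tau_0^{-d/2}$. Finally, set

$$F_i=\prod_{l\le i}(1+s_{w_l}\cdot y_{l-1}),\qquad G_i=\prod_{l\le i}\frac{r_{z_l}(w_l)}{q_l(z_l)}.$$

Because $\Lambda(\gamma+m_i)/\Lambda(\gamma+m_{i-1})=1+u_{z_i}\cdot y_{i-1}$, we have the exact identities

$$F_i=G_i\frac{\Lambda(\gamma+m_i)}{\Lambda(\gamma)},\qquad W=e^{nH(\theta^*)}G_n\frac{\Lambda(\alpha+m_n)}{\Lambda(\alpha)}.\tag{17}$$

### A.2 A Riccati Inequality

On a logarithmic time scale, the second moment will be governed by the matrix equation

$$\dot A=I-R-A-ARA.\tag{18}$$

The next lemma shows that varying $R$ over time brings no long-run gain, even when its values do not commute. The proof constructs a storage function in the sense of Willems (1972), a standard way to show that a steady state is optimal (Angeli et al. 2012).

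**Lemma 1** Let $R(s)$, $0\le s\le T$, be piecewise constant with $0\preceq R(s)\preceq I$. The solution of (18) with $A(0)=I$ satisfies $0\preceq A\preceq I$. Moreover, for every $0\preceq R_0\preceq I$,

$$\frac12\int_0^T\operatorname{tr}[R(I-A)]\,ds\ge\int_0^T\operatorname{tr}\big[\psi(R_0)+\psi'(R_0)(R-R_0)\big]\,ds-C,\tag{19}$$

where $C$ depends only on $d$.

*Proof.* The matrix $I-A$ has derivative $-(I-A)+R+ARA$. Also, $\dot A=(I-R)-LA-AL^\top$ with $L=(I+AR)/2$. Variation of constants in these two equations gives $I-A\succeq0$ and $A\succeq0$. In particular, the solution exists on all of $[0,T]$.

Let $\beta=\sqrt2-1$, so that $1-\beta^2=2\beta$ and $1+\beta^2=2\sqrt2\beta$. Put

$$U=\sqrt2\,(R-I/2),\qquad D=(\beta I-A)(I+\beta A)^{-1}.$$

Then $\|U\|\le1/\sqrt2$ and $\|D\|\le\beta$. We have

$$(I+\beta A)^{-1}=\frac{I+\beta D}{1+\beta^2},\qquad A(I+\beta A)^{-1}=\frac{\beta I-D}{1+\beta^2}.$$

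Substituting these and (18) into $\dot D=-(1+\beta^2)(I+\beta A)^{-1}\dot A(I+\beta A)^{-1}$ gives

$$\sqrt2\,\dot D=U+DUD-2D.\tag{20}$$

Next use $A+D=\beta(I+D^2)(I+\beta D)^{-1}$ and $\beta I-A=(1+\beta^2)D(I+\beta D)^{-1}$. Together with (20), they give

$$\operatorname{tr}[R(I-A)]=\operatorname{tr}R-\frac{\beta d}2+\frac{\operatorname{tr}(UD)}{\sqrt2}-\frac{\mathrm d}{\mathrm ds}\log\det(I+\beta D).$$

The log determinant is bounded. With $\chi(x)=1-\sqrt{1-x^2}$, we also have

$$2\psi(\rho)=\rho-\frac\beta2+\frac{\chi(\sqrt2(\rho-1/2))}{\sqrt2}.$$

Put $U_0=\sqrt2(R_0-I/2)$. It now suffices to show that $\int_0^TE\,ds\ge-C$, where

$$E=\operatorname{tr}\big[UD-\chi(U_0)-\chi'(U_0)(U-U_0)\big].$$

Work in a basis that diagonalizes $U_0$. Write $U_0=2D_0(I+D_0^2)^{-1}$, where $D_0=\operatorname{diag}(\mu_k)$ and $|\mu_k|\le\beta$. Let $P=D_0(I-D_0^2)^{-1}$. Then $\|P\|\le1/2$, $\chi'(U_0)=2P$, and

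$$E=\operatorname{tr}[U(D-2P)]+2\operatorname{tr}(PD_0).$$

Put $X=D-D_0$ and define

$$\tilde X_{kl}=\frac{1-\mu_k\mu_l}{(1-\mu_k^2)(1-\mu_l^2)}X_{kl},\qquad\Phi=\tfrac12\operatorname{tr}(X\tilde X)-\operatorname{tr}(PX).$$

The multipliers defining $\tilde X$ lie in $[1,2]$, so $\Phi$ is bounded. Checking entries gives

$$P-D_0PD_0=D_0,\qquad\tilde X+D_0\tilde XD_0=X+XPD_0+D_0PX,\qquad\operatorname{tr}(\tilde XD_0)=\operatorname{tr}(PX).$$

By (20), $\sqrt2\,\dot\Phi=\operatorname{tr}[(\tilde X-P)(U+DUD-2D)]$. Substitute $D=D_0+X$. The three identities cancel all terms of $E-\sqrt2\,\dot\Phi$ of degree zero or one in $X$, leaving

$$E-\sqrt2\,\dot\Phi=2\operatorname{tr}(X\tilde X)+\operatorname{tr}\big[U(XPX-X\tilde XD-D_0\tilde XX)\big].$$

Since $\operatorname{tr}(X\tilde X)\ge|X|^2$ and $|\tilde X|\le2|X|$, the right side is at least

$$\Big(2-\frac{1/2+4\beta}{\sqrt2}\Big)|X|^2\ge0.$$

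Integrating proves (19). ∎

### A.3 Lower Bound for Fixed Orders

Fix an order and a horizon $\bar n\le n$. We divide the first $\bar n$ steps into blocks with endpoints $e_j$, writing $T_j=\tau_{e_j}$. Start with $e_0=0$. Given $e_{j-1}$, put $l_j=\lceil T_{j-1}^{3/4}\rceil$ and consider the window

$$e_{j-1}+l_j\le i<e_{j-1}+2l_j.$$

If the whole window lies below $\bar n$, let $e_j$ minimize $|S_i|$ over it. Otherwise, set $e_j=\bar n$ and $J=j$, and stop. The windows are disjoint.

Block $j$ consists of the steps $e_{j-1}<i\le e_j$. Let $b_j$ be its length and $f^{(j)}$ its vector of word frequencies, and put $h_j=\log(T_j/T_{j-1})$. Then

$$h_j\le CT_j^{-1/4},\qquad\frac{b_j}{T_{j-1}}=h_j+O(h_j^2),\qquad\sum_jh_jT_j^{-1/8}\le C.\tag{21}$$

**Lemma 2** Let $\pi^{(0)},\dots,\pi^{(J)}$ be designs. Put $R^{(j)}=R(\pi^{(j)})$ and, for $j\ge1$, $\delta_j=|f^{(j)}-\pi^{(j)}|$. Then

$$\begin{aligned}\log\mathcal M\ge{}&\kappa(\pi^{(0)})\log\frac{\tau_{\bar n}}{\tau_0}+\sum_{j=1}^Jh_j\operatorname{tr}\big[\psi'(R^{(0)})(R^{(j)}-R^{(0)})\big]\\&+c\sum_{i<\bar n}\frac{|S_i|^2}{\tau_i^2}-C\sum_{j=1}^Jh_j\delta_j-C.\end{aligned}\tag{22}$$

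*Proof.* **A trial distribution.** Solve (18) from $A(0)=I$ in the reversed time $s=\log(T_J/\tau)$, with $R=R^{(j)}$ for $T_{j-1}<\tau<T_j$. Let $A_j$ be the value at $\tau=T_j$.

Fix a small constant $\eta>0$. Put $g_j=-A_jx_{e_{j-1}}$ if both $|x_{e_{j-1}}|\le\eta$ and $\delta_j\le\eta$, and put $g_j=0$ otherwise. Define a law $Q$ by drawing the topics in block $j$ independently, given the past, from

$$Q_i(k)=r_k(w_i)\big(1+(u_k-s_{w_i})\cdot g_j\big).$$

For small $\eta$ these are positive probability vectors. Under $Q_i$, the increment $\xi_i$ has mean $R_{w_i}g_j$ and covariance $R_{w_i}+O(|g_j|)$.

Equations (12), (15) and (17) give $W\ge cZG_n$. Also, $G_i$ is a martingale under the sampling law. Hence $\mathcal M\ge c\,\mathbb E[G_{\bar n}^2]=c\,\mathbb E^*[G_{\bar n}]$. Changing measure to $Q$ and applying Jensen's inequality gives

$$\log\mathcal M\ge\sum_{i\le\bar n}\Pi_i-C,\qquad\Pi_i=\mathbb E_Q\big[\mathrm{KL}(Q_i\|q_i)-2\,\mathrm{KL}(Q_i\|r(w_i))\big].\tag{23}$$

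**Moments under $Q$.** If $0\preceq R,A\preceq I$, then $Rx\cdot Ax\ge-\frac14|(R-A)x|^2\ge-\frac14|x|^2$. For small $\eta$ and $\delta_j\le\eta$, it follows that

$$\Big\|I-\frac{b_j}{T_{j-1}}R(f^{(j)})A_j\Big\|\le\omega_j:=e^{h_j/3+Ch_j^2}.$$

The conditional mean of $M_{e_j}$ is either this matrix applied to $M_{e_{j-1}}$, or $M_{e_{j-1}}$ itself. The centered block increment has $L^4$ norm $O(\sqrt{b_j})$. If $\zeta$ has conditional mean zero given $X$, expanding the fourth power gives $\|X+\zeta\|_{L^4}^2\le\|X\|_{L^4}^2+4\|\zeta\|_{L^4}^2$. Therefore

$$\|M_{e_j}\|_{L^4}^2\le\omega_j^2\|M_{e_{j-1}}\|_{L^4}^2+Cb_j.$$

By (21), $\omega_{l+1}\cdots\omega_j\le C(T_j/T_l)^{1/3}$, so iteration gives $\|M_{e_j}\|_{L^4}^2\le CT_j$. Consequently $\mathbb E_Q[|M_{e_j}|;\,|x_{e_j}|>\eta]\le C$, and

$$|\mathbb E_QM_{e_j}|\le\omega_j|\mathbb E_QM_{e_{j-1}}|+Ch_j.$$

Iteration now gives $|\mathbb E_QM_{e_j}|\le CT_j^{1/3}$. Adding the increments within a block, we obtain, for $e_{j-1}\le i\le e_j$,

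$$\begin{gathered}\|x_i\|_{L^4}+\|g_j\|_{L^4}\le CT_j^{-1/2},\qquad|\mathbb E_Qx_i|+|\mathbb E_Qg_j|\le CT_j^{-2/3},\\\|x_i-x_{e_{j-1}}\|_{L^2}\le CT_j^{-5/8}.\end{gathered}\tag{24}$$

**One step.** Let $i$ be in block $j$. Write $y_{i-1}=x_{i-1}+\sigma$, where $\sigma=S_{i-1}/\tau_{i-1}$ is deterministic. We claim that

$$\Pi_i\ge\mathbb E_Q\Big[\tfrac12|x_{i-1}-g_j|_{R_{w_i}}^2-|g_j|_{R_{w_i}}^2\Big]+c|\sigma|^2-CT_j^{-4/3}.\tag{25}$$

By (14) and Taylor expansion,

$$\begin{aligned}\mathrm{KL}(Q_i\|r(w_i))&=\tfrac12|g_j|_{R_{w_i}}^2+O(|g_j|^3),\\\mathrm{KL}(Q_i\|q_i)&\ge\tfrac12|y_{i-1}-g_j|_{R_{w_i}}^2-C(|y_{i-1}|^3+|g_j|^3).\end{aligned}$$

The second bound extends from small $y_{i-1}$ to all $y_{i-1}$ on enlarging $C$, because relative entropy is nonnegative.

Suppose first that $|\sigma|$ is below a small constant. Then $\frac12|\sigma|_{R_{w_i}}^2$ dominates $C|\sigma|^3$. By (24), the expected cross term is $O(|\sigma|T_j^{-2/3})$ and the other cubic terms have mean $O(T_j^{-3/2})$. Young's inequality gives (25).

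For larger $|\sigma|$, Pinsker's inequality gives $\mathrm{KL}(Q_i\|q_i)\ge c|\tilde y_{i-1}-g_j|^2$, so $\Pi_i\ge c|\sigma|^2-C/T_j$. This also implies (25), since the expectation there is $O(1/T_j)$ and $1/T_j\le C|\sigma|/T_j$.

**One block.** Abbreviate $x=x_{e_{j-1}}$, $A=A_j$, $R=R^{(j)}$ and $\epsilon_j=h_j(T_j^{-1/8}+\delta_j)$. Sum (25) over the block. Then replace $x_{i-1}$ by $x$, $g_j$ by $-Ax$, and $R(f^{(j)})$ by $R$. By (24), each replacement costs $O(\epsilon_j)$. This includes blocks with $\delta_j>\eta$, where all the terms being replaced are $O(h_j)$. Thus

$$\sum_i\Pi_i\ge\frac{b_j}2\mathbb E_Q\,x^\top\big[(I+A)R(I+A)-2ARA\big]x+c\sum_i\frac{|S_{i-1}|^2}{\tau_{i-1}^2}-C\epsilon_j.\tag{26}$$

Let $\Psi_j=\mathbb E_Q[M_{e_j}^\top(I-A_j)M_{e_j}]/(2T_j)$. Equation (18) gives

$$\frac{I-A_j}{T_j}-\frac{I-A_{j-1}}{T_{j-1}}=-\frac{h_j}{T_{j-1}}(R+ARA)+O(h_j^2/T_j).$$

Using the conditional mean and covariance of the block increment, with the same replacements, we get

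$$\Psi_j-\Psi_{j-1}=\frac{h_j}2\operatorname{tr}[R(I-A)]-\frac{b_j}2\mathbb E_Q\,x^\top\big[2(I-A)RA+R+ARA\big]x+O(\epsilon_j).\tag{27}$$

The quadratic forms cancel when (26) and (27) are added. Sum over $j$, noting that $\Psi_J=0$ and $\Psi_0\ge0$. The trace terms differ from the left side of (19) by $O(\sum_jh_j^2)=O(1)$. Lemma 1, (21) and (23) now give (22). ∎

*Proof of Theorem 2.* Take $\bar n=n$ and let $\pi^{(0)}$ minimize $\kappa$. Each trace in (22) is a directional derivative of $\kappa$ at this minimizer, and so is nonnegative.

To choose $\pi^{(j)}$, let $\bar s=\sum_vf_v^{(j)}s_v=(S_{e_j}-S_{e_{j-1}})/b_j$. If $\bar s=0$, take $\pi^{(j)}=f^{(j)}$. Otherwise, choose a probability vector $f'$ with $\sum_vf'_vs_v=-c_0\bar s/|\bar s|$, and take

$$\pi^{(j)}=\frac{c_0f^{(j)}+|\bar s|f'}{c_0+|\bar s|}.$$

This is a design with $\delta_j\le C|\bar s|$. The last block has $h_J\delta_J\le C$. Every other endpoint minimizes $|S_i|$ over its window, so

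$$\sum_jh_j\delta_j\le C+C\sum_{j<J}\frac{|S_{e_j}|}{T_j}\le C+C\sum_{i<n}\frac{|S_i|}{\tau_i^{7/4}}.$$

For any $\varepsilon>0$, we have $|S_i|\tau_i^{-7/4}\le\varepsilon|S_i|^2\tau_i^{-2}+\varepsilon^{-1}\tau_i^{-3/2}$. Substituting in (22) with $\varepsilon$ small proves (10). ∎

### A.4 Reduction to the First Stage

Suppose that words $j+1,\dots,l$ are spread evenly with frequencies $f$. The functions $\log(1+s_v\cdot y)$ are bounded and Lipschitz on the image of the simplex, and $|y_i-y_{i-1}|\le C/\tau_i$. Summation by parts therefore gives, for every run,

$$\log\frac{F_l}{F_j}\le\sum_{i=j+1}^l\sum_vf_v\log(1+s_v\cdot y_{i-1})+C\Big(1+\log\frac{\tau_l}{\tau_j}\Big).\tag{28}$$

**Lemma 3** There is a $c_1>0$, independent of $\nu$, with the following property for small $\nu$. If the first $n_1$ words are chosen by any rule and the rest are spread evenly, then

$$\mathcal M\le C\Big(\frac n{\tau_0}\Big)^{d/2}\,\mathbb E^*\left[F_{n_1}\exp\frac{|M_{n_1}|^2+|S_{n_1}|^2}{c_1n}\right].\tag{29}$$

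*Proof.* At least half the copies of every word remain after step $n_1$, and $S_n=0$. Since the $s_v$ span $\mathbb R^d$, there is a $c_1>0$ such that, for all $y=y(\theta)$,

$$\sum_{i>n_1}\log(1+s_{w_i}\cdot y)\le-S_{n_1}\cdot y-c_1n|y|^2\le\frac{|S_{n_1}|^2}{4c_1n}.\tag{30}$$

By (28), it follows that $F_n\le CF_{n_1}\exp(|S_{n_1}|^2/(4c_1n))$.

Let $\bar\theta=(\alpha+m_n)/(\alpha_0+n)$. The point $\hat\theta_n$ is obtained by moving $\bar\theta$ a fraction $t/\tau_n\le\nu$ of the way to $\theta^*$. By (15),

$$\frac{\Lambda(\alpha+m_n)}{\Lambda(\gamma+m_n)}\le C\Big(\prod_k\bar\theta_k^{-1/2}\Big)\exp\Big\{(\alpha_0+n)\big[\mathrm{KL}(\bar\theta\|\theta^*)-\mathrm{KL}(\hat\theta_n\|\theta^*)\big]\Big\}.$$

If $\bar\theta\ge\theta^*/2$, the product is bounded and the bracket is at most $C'\nu|y(\bar\theta)|^2$, with $C'$ independent of $\nu$. Otherwise, $|y(\bar\theta)|$ is bounded below, the product is $O(n^{K/2})$, and the bracket tends to zero uniformly as $\nu\to0$. For small $\nu$, (17) thus gives

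$$W\le Ce^{nH(\theta^*)}\tau_0^{-d/2}F_{n_1}\exp\left(\frac{|S_{n_1}|^2}{4c_1n}+\frac{c_1n}4|y(\bar\theta)|^2\right).$$

Insert this in $\mathbb E[W^2]=\sum_zp(z,w)W$. Since $\bar\theta$ is the mean of $\mathrm{Dir}_{\alpha+m_n}$, Jensen's inequality gives

$$\frac{B(\alpha+m_n)}{B(\alpha)}e^{c_1n|y(\bar\theta)|^2/4}\le\mathbb E_{\mathrm{Dir}_\alpha}\Big[e^{c_1n|y(\theta)|^2/4}\prod_i\theta_{z_i}\Big].$$

Now sum over the topics after step $n_1$. By (11),

$$\mathbb E[W^2]\le Ce^{2nH(\theta^*)}\tau_0^{-d/2}\,\mathbb E^*\big[F_{n_1}e^{|S_{n_1}|^2/(4c_1n)}\,\mathcal I\big],$$

where, with $y=y(\theta)$,

$$\mathcal I=\mathbb E_{\mathrm{Dir}_\alpha}\Big[e^{c_1n|y|^2/4}\prod_{i\le n_1}(1+u_{z_i}\cdot y)\prod_{i>n_1}(1+s_{w_i}\cdot y)\Big].$$

By (30), the integrand is at most

$$C\exp\Big(M_{n_1}\cdot y-\frac{3c_1n}4|y|^2\Big)\le C\exp\Big(\frac{|M_{n_1}|^2}{2c_1n}-\frac{c_1n}4|y|^2\Big).$$

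Hence $\mathcal I\le Cn^{-d/2}\exp(|M_{n_1}|^2/(2c_1n))$. Dividing by $Z^2$ and using (12) proves (29). ∎

### A.5 Second Moment Under a Design

*Proof of Theorem 1.* For the lower bound, apply Lemma 2 with $\bar n=n_1$ and every $\pi^{(j)}=\pi$. Even spreading gives $\delta_j\le C/b_j$, so $\sum_jh_j\delta_j\le C$.

For the upper bound, note that $|S_i|\le C$ for $i\le n_1$. Also, $\sum_v\pi_v\log(1+s_v\cdot y)\le0$, so (28) gives $F_i\le C\tau_i^C$ in this range.

Let $R=R(\pi)$. Solve (18) with this constant matrix, now starting from $A(0)=-aI$, and let $A_i$ be the value at $s=\log(\tau_{n_1}/\tau_i)$. The equation separates along the eigenvectors of $R$. For eigenvalue $\rho$ it reads

$$\dot A=(A_+-A)\big(1+\rho(A+A_+)\big),$$

where $A_+\in[0,1]$ solves $\rho A_+^2+A_+=1-\rho$. The solution increases from $-a$ to $A_+$, with $A_+-A\le2e^{-s/2}$. Since $\rho(1-A_+)/2=\psi(\rho)$,

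$$\sum_{i=j+1}^{n_1}\frac{\operatorname{tr}[R(I-A_i)]}{2\tau_i}=\kappa(\pi)\log\frac{\tau_{n_1}}{\tau_j}+O(1).\tag{31}$$

Define

$$\tilde F_i=F_i\exp\Big(-\frac{M_i^\top A_iM_i}{2\tau_i}\Big),\qquad\tilde G_i=G_i\exp\Big(\frac{M_i^\top(I-A_i)M_i}{2\tau_i}\Big).$$

For large $n$ we have $\tau_{n_1}\le3\nu n$, so $1/(c_1n)\le a/(2\tau_{n_1})$ if $\nu$ is small. By Lemma 3, it suffices to prove

$$\mathbb E^*\tilde F_{n_1}\le C(\tau_{n_1}/\tau_0)^{\kappa(\pi)-d/2}.\tag{32}$$

Call $i\in\{1,\dots,n_1\}$ *bad* if $|M_i|>\tau_i^{0.55}$. Let $\mathcal B_j$ be the event that $j$ is the last bad index, and $\mathcal B_0$ the event that none is bad. On $\mathcal B_j$ with $j<n_1$, bounded increments give $|x_i|\le C\tau_i^{-0.45}$ for $j\le i\le n_1$. For these $i$, (16) and (17) imply

$$\tilde F_i\asymp(\tau_0/\tau_i)^{d/2}\tilde G_i.\tag{33}$$

Let $\Gamma_i=\log\mathbb E^*[\tilde G_i/\tilde G_{i-1}\mid\mathcal F_{i-1}]$, and abbreviate $x=x_{i-1}$ and $A=A_i$. When $|x|\le C\tau_i^{-0.45}$, we have $\tilde y_{i-1}=x+O(\tau_i^{-0.9})$. Equations (14) and (18) then give

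$$\begin{aligned}\log\frac{\tilde G_i}{\tilde G_{i-1}}={}&\xi_i\cdot\big[(I-A)x-\tilde y_{i-1}\big]+\frac{(\xi_i\cdot x)^2}2+\frac{\xi_i^\top(I-A)\xi_i}{2\tau_i}\\&-\tfrac12x^\top(R+ARA)x+O(\tau_i^{-1.35}).\end{aligned}$$

Under $\mathbb P^*$, $\xi_i$ has conditional mean zero and covariance $R_{w_i}$. Expanding the exponential gives

$$\Gamma_i=\frac{\operatorname{tr}[R(I-A)]}{2\tau_i}+\frac12\operatorname{tr}\Big[(R_{w_i}-R)\Big(xx^\top+Axx^\top A+\frac{I-A}{\tau_i}\Big)\Big]+O(\tau_i^{-1.35}).$$

The partial sums of $R_{w_i}-R$ are bounded. On $\mathcal B_j$, the matrix multiplying this difference is bounded and changes by $O(\tau_i^{-1.45})$ per step after $j$. Summation by parts and (31) therefore give

$$\sum_{i=j+1}^{n_1}\Gamma_i=\kappa(\pi)\log(\tau_{n_1}/\tau_j)+O(1)\qquad\text{on }\mathcal B_j.$$

The variable $\mathcal E_j=(\tilde G_{n_1}/\tilde G_j)\exp(-\sum_{i=j+1}^{n_1}\Gamma_i)$ has conditional mean one given $\mathcal F_j$. By (33),

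$$\tilde F_{n_1}\le C\tilde F_j\,(\tau_{n_1}/\tau_j)^{\kappa(\pi)-d/2}\,\mathcal E_j\qquad\text{on }\mathcal B_j.$$

This also holds trivially for $j=n_1$. Taking expectations and summing over $j$, we get

$$\mathbb E^*\tilde F_{n_1}\le C\Big(\frac{\tau_{n_1}}{\tau_0}\Big)^{\kappa(\pi)-d/2}\Big(1+\sum_{j=1}^{n_1}\tau_j^{d/2}\,\mathbb E^*[\tilde F_j;\ j\text{ bad}]\Big).$$

Finally, $\tilde F_j\le C\tau_j^C\exp(a|M_j|^2/(2\tau_j))$. By (13), each expectation in the sum is at most $C\tau_j^C\exp(-a\tau_j^{0.1}/2)$. The sum is bounded, which proves (32). ∎

*Proof of Corollary 1.* The rate follows from Theorems 1 and 2. Every $R(\pi)$ is positive definite and the minimum in (9) is attained, so $\kappa^*>0$. The $s_v$ span $\mathbb R^d$, so $R(p)\prec I$ and $\kappa(p)<d/2$. The pairs $(s_v,R_v)$ lie in a space of dimension $K(K+1)/2-1$, and Carathéodory's theorem gives the bound on the support. ∎

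### A.6 Second Moment Under the Greedy Order

*Proof of Theorem 3.* Put $Y_i=\tau_iy_i=M_i+S_i$, so that $Y_i=Y_{i-1}+u_{z_i}$. By (11), rule (7) minimizes $s_v\cdot Y_{i-1}$. Hence

$$s_{w_i}\cdot Y_{i-1}\le-c_0|Y_{i-1}|,\qquad i\le n_1,$$

and in particular $F_i\le1$ for $i\le n_1$.

We use a drift argument as in Hajek (1982). For $Y\ne0$, we have $|Y+u|\le|Y|+(u\cdot Y+|u|^2/2)/|Y|$. Under $\mathbb P^*$, the process $|Y_i|$ therefore has drift at most $-c_0/2$ outside a fixed ball, and its increments are bounded. For a small $\lambda>0$ independent of $\nu$, it follows that

$$\mathbb E^*[e^{\lambda|Y_i|}\mid\mathcal F_{i-1}]\le(1-\lambda c_0/4)\,e^{\lambda|Y_{i-1}|}+C.$$

Since $|Y_0|\le C$, iteration gives

$$\mathbb E^*e^{\lambda|Y_i|}\le C,\qquad i\le n_1.\tag{34}$$

The square of the exponential in (29) is at most $\exp\{(6|M_{n_1}|^2+4|Y_{n_1}|^2)/(c_1n)\}$. We have $\tau_{n_1}\le3\nu n$ and $|Y_{n_1}|\le\tau_{n_1}\max_k|u_k|$. For small $\nu$, this square has bounded mean by (13), (34) and the Cauchy–Schwarz inequality. Applying Cauchy–Schwarz again in (29), we see that it suffices to prove

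$$\mathbb E^*F_{n_1}^2\le C(\tau_0/\tau_{n_1})^d.\tag{35}$$

Now call $i$ bad if $|Y_i|>\tau_i^{1/4}$, and define $\mathcal B_j$ as before. On $\mathcal B_j$, equations (15)–(17) and $F_j\le1$ give

$$F_{n_1}\le C(\tau_j/\tau_{n_1})^{d/2}\,G_{n_1}/G_j.$$

On the same event, $|y_{i-1}|\le C\tau_i^{-3/4}$ for $j<i\le n_1$. Whenever this last inequality holds, (14) gives

$$\mathbb E^*[(G_i/G_{i-1})^2\mid\mathcal F_{i-1}]=\mathbb E^*[(1+\xi_i\cdot\tilde y_{i-1})^{-2}\mid\mathcal F_{i-1}]\le1+C\tau_i^{-3/2},$$

because the linear term has mean zero. The product of these bounds is bounded. Successive conditioning and (34) therefore give

$$\mathbb E^*F_{n_1}^2\le C\Big(\frac{\tau_0}{\tau_{n_1}}\Big)^d\Big(1+\sum_{j\ge1}\tau_j^d\,e^{-\lambda\tau_j^{1/4}}\Big).$$

The series is bounded uniformly in $t$, which proves (35). ∎
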